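# Some estimates for the size of a hypothesis space in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with bounded outputs and squared error. Given a bounded class $W$, we ask how large a set $H$ of functions must be if, for every probability measure, some element of $H$ predicts within $\eta$ as well as the best element of $W$. Suppose that the entropy numbers of $W$ in the uniform norm are $O(n^{-r})$. A net gives $\log|H|=O(\eta^{-1/r})$, and it gives $O(\eta^{-1/(2r)})$ if the regression function is known to lie in $W$. We prove that for convex $W$ and $r>1$ the second estimate holds with no assumption on the regression function. For every $r\le1$ we construct a convex class for which the first estimate is sharp. Thus the worst-case exponent jumps from $1$ to $1/2$ at $r=1$. We also find the sharp worst-case orders without convexity, and for classes with Kolmogorov widths $O(n^{-r})$.

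## 1. Introduction

We work in the model of supervised learning of Cucker and Smale [CS] and use the notation of Konyagin and Temlyakov [KT]. Let $X\subset\mathbb R^d$ be compact, let $Y=[-1,1]$, and let $\rho$ be a Borel probability measure on $Z=X\times Y$, with marginal $\rho_X$ and regression function $f_\rho$. The error of a function $f$ is
$$\mathcal E(f):=\int_Z(f(x)-y)^2\,d\rho .$$
An estimator assigns a function $f_z$ to a sample $z\in Z^m$ drawn from $\rho^m$.

Denote by $\|\cdot\|$ the norm of $\mathcal C=\mathcal C(X)$ and by $U$ its closed unit ball. Throughout, $W$ is a compact subset of $U$, and $f_W$ minimizes $\mathcal E$ over $W$. The entropy number $\epsilon_n(W)$ is the least radius for which $2^n$ closed balls centered in $W$ cover $W$. The Kolmogorov width $d_n(W)$ is the infimum of $\sup_{f\in W}\operatorname{dist}(f,L)$ over subspaces $L\subset\mathcal C$ of dimension at most $n$. As in [KT], we consider two conditions:
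$$\epsilon_n(W)\le Dn^{-r},\qquad n=1,2,\dots, \tag{1.1}$$
$$d_n(W)\le Kn^{-r},\qquad n=1,2,\dots. \tag{1.2}$$
By Carl's inequality [C], (1.2) implies (1.1) with $D=C(K,r)$. Our starting point is the following result.

**Theorem 1.1 [KT].** *Let $W$ satisfy (1.1) and let $A\ge A_0(D,r)$. There is an estimator such that, whenever $f_\rho\in W$,*
$$\operatorname{Prob}_{z\in Z^m}\big\{\mathcal E(f_z)-\mathcal E(f_W)\le Am^{-\frac{2r}{1+2r}}\big\}\ge1-\exp\big(-cAm^{\frac1{1+2r}}\big). \tag{1.3}$$

To reach accuracy $\eta$, this estimator minimizes the empirical error over a net of $W$ of radius about $\eta^{1/2}$. Its hypothesis space therefore has at most $\exp(C\eta^{-1/(2r)})$ elements. In this connection, Konyagin and Temlyakov ask how simple a hypothesis space can be while still giving nearly optimal error.

The square root comes from the identity $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L_2(\rho_X)}$. When $f_\rho\notin W$, the difference $\mathcal E(f)-\mathcal E(f_W)$ contains a term linear in $f-f_W$, and a net must in general have radius about $\eta$. We ask whether another hypothesis space can restore the square root.

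Call a finite set $H$ of Borel functions *$\eta$-admissible* for $W$ if
$$\min_{h\in H}\mathcal E(h)\le\mathcal E(f_W)+\eta\qquad\text{for every }\rho,$$
and define
$$b(W,\eta):=\min\{\log_2|H|:\ H\text{ is $\eta$-admissible for }W\}.$$
This is the number of bits needed to store a predictor that competes with $W$. We do not require $H\subset W$. Truncation to $[-1,1]$ does not increase the error, so we may always assume $|h|\le1$. Since $|\mathcal E(f)-\mathcal E(g)|\le4\|f-g\|$ on $U$, condition (1.1) gives
$$b(W,\eta)\le C(D,r)\,\eta^{-1/r},\qquad0<\eta\le1. \tag{1.4}$$

The next two theorems are our main results.

**Theorem 1.2.** *Let $W$ be convex and satisfy (1.1) with $r>1$. Then*
$$b(W,\eta)\le C(D,r)\,\eta^{-\frac1{2r}},\qquad0<\eta\le1.$$

**Theorem 1.3.** *For every $r>0$ there are a compact $X\subset\mathbb R$ and a class $W$ satisfying (1.1) such that $b(W,\eta)\ge c(r)\eta^{-1/r}$ for all sufficiently small $\eta$. If $r\le1$, the class can be chosen convex and centrally symmetric.*

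Under condition (1.2) the answer is different, and convexity is not needed. Put
$$\omega_r(\eta):=\begin{cases}\eta^{-1/(2r)},&r>1/2,\\ \eta^{-1}\ln^2(2/\eta),&r=1/2,\\ \eta^{1-1/r},&0<r<1/2.\end{cases}$$

**Theorem 1.4.** *If $W$ satisfies (1.2), then $b(W,\eta)\le C(K,r)\,\omega_r(\eta)$ for $0<\eta\le1$. For every $r>0$ there is a convex class on the Cantor set that satisfies (1.2) and has $b(W,\eta)\ge c(r)\,\omega_r(\eta)$ for all sufficiently small $\eta$.*

The last lower estimate also shows that Theorem 1.2 is sharp. Hence the worst-case order of $b(W,\eta)$ over convex classes satisfying (1.1) is $\eta^{-1/r}$ for $r\le1$ and $\eta^{-1/(2r)}$ for $r>1$. The upper estimates require functions from outside $W$ (Remark 2.1). If $\rho_X$ is known, convexity improves (1.4) for $1/2<r<1$ as well (Proposition 3.1).

These results allow us to remove the assumption $f_\rho\in W$ from Theorem 1.1 while keeping the order of the number of bits.

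**Theorem 1.5.** *Suppose that either $W$ is convex and satisfies (1.1) with $r>1$, or $W$ satisfies (1.2) with $r>1/2$. For every $m$ there is an estimator that takes at most $\exp(Cm^{1/(1+2r)})$ values and satisfies (1.3) for every $\rho$ and every $A\ge A_0$. Here $C$ and $A_0$ depend only on $r$ and on $D$ or $K$.*

*For the convex class of Theorem 1.3 with $1/2<r\le1$, for fixed $A$ and large $m$, any estimator that for every $\rho$ has the accuracy in (1.3) with positive probability takes at least $\exp(c(A,r)m^{2/(1+2r)})$ values.*

The closest earlier work is by Rakhlin, Sridharan and Tsybakov [RST]. Under a condition implied by (1.1), and with no assumption on $f_\rho$, they obtain the accuracies $m^{-2r/(1+2r)}$, $m^{-1/2}\ln m$ and $m^{-r}$ for $r>1/2$, $r=1/2$ and $r<1/2$ respectively. So the accuracy in Theorem 1.5 is known, and the new part is the number of values.

The estimator of [RST] aggregates empirical minimizers that depend on the data. Aggregation of a fixed net guarantees only $m^{-r/(1+r)}$, the solution of $\eta^{-1/r}=m\eta$. In contrast, the solutions of $\omega_r(\eta)=m\eta$ have exactly the three orders above. For regression functions that lie in a Sobolev ellipsoid, estimation with a limited number of bits was studied by Zhu and Lafferty [ZL]. We know of no earlier improvement of (1.4) under (1.1) or (1.2).

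We prove Theorem 1.4 in Section 2, Theorem 1.2 in Section 3, Theorem 1.3 in Section 4 and Theorem 1.5 in Section 5. The letters $C,c$ denote positive constants that may change from line to line. They may depend on $r,D,K$ when these parameters are present. We write $|\cdot|$ for the Euclidean norm and $B_2^N$ for the unit ball of $\mathbb R^N$.

## 2. Estimating $b(W,\eta)$ by the Kolmogorov widths

If a random function $h$ has mean $f$, then
$$\mathbf E\,\mathcal E(h)=\mathcal E(f)+\int_X\mathbf E\,(h(x)-f(x))^2\,d\rho_X . \tag{2.1}$$
The linear term has disappeared, so we look for unbiased approximations taking few values. The first lemma combines the sketch of Alon, Matias and Szegedy [AMS] with randomized rounding, as used for inner products in [AK].

**Lemma 2.1.** *For positive integers $N,k$ there is a set $V\subset\mathbb R^N$ with $\log|V|\le C(k+\log N)$ and the following property. For every $a\in B_2^N$ there is a random vector $v\in V$ such that*
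$$\mathbf Ev=a,\qquad\mathbf E\langle v-a,u\rangle^2\le C|u|^2/k\quad\text{for all }u\in\mathbb R^N.$$

*Proof.* Let $S$ be a $k\times N$ matrix whose entries are uniform on $\{\pm k^{-1/2}\}$ and 4-wise independent. The standard construction by polynomials of degree at most three over a binary field gives such an $S$ with at most $(2kN)^4$ values. For $|a|\le1$,
$$\mathbf E\langle Sa,Su\rangle=\langle a,u\rangle,\qquad
\operatorname{Var}\langle Sa,Su\rangle=\frac1k\sum_{i<j}(a_iu_j+a_ju_i)^2\le\frac{2|u|^2}k .$$
The same formulas give $\mathbf E|Su|^4\le3|u|^4$ for all $u$.

Put $t:=\max(1,\lceil|Sa|\rceil)$. Then $t\le N$ and $t\le1+|Sa|$. Given $S$, round the coordinates of $Sa$ independently and without bias to adjacent multiples of $tk^{-1/2}$. The resulting vector $w$ satisfies $|w|\le2t$, so for each $t$ it takes at most $C^k$ values. Let $v:=S^Tw$, and let $V$ be the set of all vectors that can arise in this way. Then $|V|\le(2kN)^4NC^k$, $\mathbf Ev=a$, and
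$$\mathbf E\langle v-a,u\rangle^2\le\frac{2|u|^2}k+\frac1k\mathbf E\big(t^2|Su|^2\big)\le\frac{C|u|^2}k.\qquad\square$$

By an *ellipsoid* we mean a set
$$Q=\{\langle a,\phi(\cdot)\rangle:\ a\in B_2^N\},$$
where $\phi:X\to\mathbb R^N$ is continuous. Its *radius* is $\max_{f\in Q}\|f\|=\max_x|\phi(x)|$. Its dimension is that of its span, and $N$ can be taken equal to this dimension. We use three facts.

- A section of an ellipsoid by a linear subspace is an ellipsoid.
- A sum of ellipsoids of radii $R_j>0$ lies in an ellipsoid of radius at most $R=\sum R_j$, whose dimension is at most the sum of the dimensions. Indeed, take $\phi=((R/R_j)^{1/2}\phi_j)_j$.
- If $\dim L=n$, then $L\cap tU$ lies in an ellipsoid of dimension $n$ and radius at most $t\sqrt n$. This is John's theorem [J].

**Lemma 2.2.** *Suppose that every element of $W$ is within distance $\delta$ of $\bigcup_{i=1}^J(g_i+Q_i)$, where $g_i\in\mathcal C$ and the $Q_i$ are ellipsoids of dimension at most $N$ and radius at most $R$. Then for every positive integer $k$,*
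$$b\big(W,\ 4\delta+\delta^2+CR^2/k\big)\le\log_2J+C(k+\log N).$$

*Proof.* Let $\phi_i:X\to\mathbb R^N$ define $Q_i$. Let $H$ consist of the functions $g_i+\langle v,\phi_i\rangle$, where $v$ runs over the set $V$ of Lemma 2.1. Given $\rho$, choose $f=g_i+\langle a,\phi_i\rangle$, $|a|\le1$, within distance $\delta$ of $f_W$. Then $\mathcal E(f)\le\mathcal E(f_W)+4\delta+\delta^2$. By Lemma 2.1 and (2.1), a random element $h\in H$ satisfies $\mathbf E\,\mathcal E(h)\le\mathcal E(f)+CR^2/k$. Some value of $h$ satisfies the same bound. $\square$

*Proof of the upper estimate in Theorem 1.4.* Choose subspaces $L_j$ of dimension at most $2^j$ and, for each $f\in W$, elements $f_j\in L_j$ with $\|f-f_j\|\le2K2^{-jr}$. Let $s\le t$ be the least integers with $2^s\ge\eta^{-1/(2r)}$ and $2^t\ge\eta^{-1/r}$.

By Carl's inequality, $W$ has a $C2^{-sr}$-net of at most $2^{2^s}$ elements. If $g$ is the element of this net nearest to $f$, then
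$$f_t=g_s+(f_s-g_s)+\sum_{j=s+1}^t(f_j-f_{j-1}).$$
The difference at level $j$, $s\le j\le t$, has norm at most $C2^{-jr}$ and lies in a fixed subspace of dimension at most $2^{j+1}$. Hence $f_t\in g_s+Q$ for a fixed ellipsoid $Q$ of dimension at most $2^{t+2}$ and radius
$$R\le C\sum_{j=s}^t2^{j(1/2-r)}\le C\big(\eta\,\omega_r(\eta)\big)^{1/2}.$$
Lemma 2.2 with $\delta=C\eta$ and $k=\lceil\omega_r(\eta)\rceil$ gives
$$b(W,C\eta)\le C(2^s+k+t)\le C\omega_r(\eta).$$
It remains to rescale $\eta$. $\square$

We turn to the lower estimate. Identify the Cantor set with $\{-1,1\}^{\mathbb N}$ and let $\mu$ be the uniform measure. For a word $I$ of length $|I|=j\ge0$, put $\chi_I(x):=x_{j+1}$ if $x$ begins with $I$, and $\chi_I(x):=0$ otherwise. These functions are orthogonal in $L_2(\mu)$, and $\|\chi_I\|_2^2=2^{-j}$. With $\kappa:=(1-2^{-r})/4$, the class
$$W_r:=\Big\{\sum_Ia_I\chi_I:\ |a_I|\le\kappa2^{-r|I|}\Big\}$$
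is a compact convex subset of $U$. Truncating the series shows that it satisfies (1.2).

**Proposition 2.1.** *For all sufficiently small $\eta$ we have $b(W_r,\eta)\ge c\,\omega_r(\eta)$.*

*Proof.* Take $\mathcal J\subset\{0,\dots,J\}$ and $t\le2^{-J/2}/4$ such that $t2^{j/2}\ge\kappa2^{-jr}$ for all $j\in\mathcal J$. For independent random signs $\sigma_I$ put
$$g:=t\sum_{|I|\in\mathcal J}\sigma_I2^{|I|/2}\chi_I\in U,\qquad
f:=\kappa\sum_{|I|\in\mathcal J}\sigma_I2^{-r|I|}\chi_I\in W_r .$$
Let $\rho_X=\mu$ and $y=g(x)$. Then
$$\mathcal E(0)-\mathcal E(f)=2\langle f,g\rangle-\|f\|_2^2\ge\langle f,g\rangle=\kappa t\sum_{j\in\mathcal J}2^{j(1/2-r)}=:2\eta .$$
For each choice of signs, an $\eta$-admissible set $H$ must therefore contain an $h$ with
$$2\langle h,g\rangle\ge\eta+\|h\|_2^2 . \tag{2.2}$$
This implies $\|h\|_2>0$ and $\langle h,g\rangle\ge\sqrt\eta\,\|h\|_2$. For fixed $h$, Hoeffding's and Bessel's inequalities bound the probability of (2.2) by $\exp(-\eta/(2t^2))$. Thus $\ln|H|\ge\eta/(2t^2)$. We choose the parameters as follows.

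| Case | $\mathcal J$ | $t$ | Order of $\eta$ | Order of $\eta/t^2$ |
|---|---|---|---|---|
| $r>1/2$ | $\{J\}$ | $\kappa2^{-J(r+1/2)}$ | $2^{-2rJ}$ | $2^J$ |
| $r=1/2$ | $[J/2,J]\cap\mathbb Z$ | $2^{-J/2}/4$ | $J2^{-J/2}$ | $J2^{J/2}$ |
| $r<1/2$ | $\{J\}$ | $2^{-J/2}/4$ | $2^{-rJ}$ | $2^{(1-r)J}$ |

In each case $\eta/t^2\ge c\,\omega_r(\eta)$. The remaining small values of $\eta$ follow by monotonicity of $b$. $\square$

This completes the proof of Theorem 1.4.

**Remark 2.1.** For every $r>0$ and small $\eta$, an $\eta$-admissible *subset of $W_r$* satisfies $\log|H|\ge c\eta^{-1/r}$. To see this, use the parameters in the last row of the table. For $h=\sum a_I\chi_I\in W_r$, inequality (2.2) implies $\sum_{|I|=J}\sigma_Ia_I\ge\kappa2^{J(1-r)}/4$. This event has probability at most $\exp(-2^J/32)$.

## 3. Estimating $b(W,\eta)$ for convex classes

By Lemma 2.2, to prove Theorem 1.2 it suffices to cover a fine net of $W$ by $e^{Ck}$ translated ellipsoids of radius $Ck^{1/2-r}$ and of dimension polynomial in $k$. We begin with a Euclidean statement. Its proof adapts Klartag's use of the logarithmic Laplace transform in [K]. We need the Bourgain–Milman inequality [BM]: a centrally symmetric convex body $B\subset\mathbb R^N$ and its polar satisfy
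$$\operatorname{vol}(B)\operatorname{vol}(B^\circ)\ge c^N\operatorname{vol}(B_2^N)^2 .$$

**Lemma 3.1.** *Let $N\le\nu n$, and let $G\subset\mathbb R^N$ be a compact convex set covered by $2^n$ Euclidean balls of radius $\epsilon>0$. Let $\pi$ be a finitely supported probability measure on $G$. For every integer $k\ge0$ there is an affine subspace $L$ of dimension at most $n$ such that*
$$\pi\Big\{u:\ \operatorname{dist}(u,L)\le C(\nu)\,\epsilon\sqrt{n/(k+1)}\Big\}\ge e^{-3k}.$$

*Proof.* We may assume that $N>n$ and $0\in G$. The symmetric convex body $B:=G-G+\epsilon B_2^N$ contains $G+\epsilon B_2^N$ and is covered by $4^n$ balls of radius $3\epsilon$.

First let $k=0$. Choose $u_1,\dots,u_n\in G$ successively, each as far as possible from the span of the preceding ones. Let $L$ be their span and $t:=\max_{u\in G}\operatorname{dist}(u,L)$. If $t>0$, the set $\operatorname{conv}\{\pm u_i\}\subset B\cap L$ has $n$-dimensional volume at least $(2t)^n/n!$. Hence
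$$(2t)^n/n!\le4^n(3\epsilon)^n\operatorname{vol}(B_2^n),$$
and $t\le C\epsilon\sqrt n$.

Now let $k\ge1$. Put
$$\Lambda(\xi):=\ln\int e^{\langle\xi,u\rangle}d\pi(u),\qquad d\pi_\xi:=e^{\langle\xi,u\rangle-\Lambda(\xi)}d\pi,\qquad\lambda:=\epsilon^2/k .$$
The measure $\pi_\xi$ has mean $\nabla\Lambda(\xi)\in G$ and covariance matrix $\Sigma_\xi=\nabla^2\Lambda(\xi)$. The map $\xi\mapsto\nabla\Lambda(\xi)+\lambda\xi$ is injective, being the gradient of a strictly convex function. It sends $kB^\circ$ into $B$, because $|\xi|\le k/\epsilon$ on $kB^\circ$. By the change of variables formula, some $\xi\in kB^\circ$ satisfies
$$\det(\Sigma_\xi+\lambda I)\le\frac{\operatorname{vol}(B)}{k^N\operatorname{vol}(B^\circ)}\le\frac1{(ck)^N}\Big(\frac{\operatorname{vol}(B)}{\operatorname{vol}(B_2^N)}\Big)^2\le16^n(C\lambda)^N .$$
Thus $\det(I+\Sigma_\xi/\lambda)\le C(\nu)^n$, and all but the $n$ largest eigenvalues of $\Sigma_\xi$ are at most $C(\nu)\lambda$.

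Let $L$ pass through the mean of $\pi_\xi$ in the directions of $n$ leading eigenvectors. Then $\int\operatorname{dist}(u,L)^2d\pi_\xi\le C(\nu)n\lambda$. By Markov's inequality, the set in the statement has $\pi_\xi$-measure at least $1/2$. Finally, $|\langle\xi,u\rangle|\le k$ on $G$, so $d\pi_\xi/d\pi\le e^{2k}$. The $\pi$-measure of the set is therefore at least $e^{-2k}/2\ge e^{-3k}$. $\square$

We will apply Lemma 3.1 repeatedly, halving the dimension each time. Call a set $g+L+Q\subset\mathcal C$ an *$(n,R)$-cylinder* if $L$ is a linear subspace of dimension at most $n$ and $Q$ is an ellipsoid of radius at most $R$. The next lemma supplies Euclidean coordinates on a cylinder. It increases the radius by a factor arbitrarily close to one, which is what allows every $r>1$. We use the determinant maximization of Kiefer and Wolfowitz [KW].

**Lemma 3.2.** *Let $L+Q$ be an $(n,R)$-cylinder with $n\ge1$ and $R>0$, and let $0<\theta\le1/2$. There exist $N\le2n/\theta^2$, a linear map $P:\mathcal C\to\mathbb R^N$, a continuous map $\psi:X\to\mathbb R^N$ and an ellipsoid $Q'$ of radius at most $(1+2\theta)R$ such that*
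$$|Pf|\le\theta^{-1/2}\|f\|\quad(f\in\mathcal C),\qquad|\psi(x)|^2\le2n/\theta\quad(x\in X),$$
$$f-\langle Pf,\psi\rangle\in Q'\quad(f\in L+Q).$$

*Proof.* Let $\phi=(\phi',\phi'')$, where the components of $\phi'$ form a basis of $L$ and $\phi''$ defines $Q$. Let $\Pi$ be the coordinate projection onto the second block. Then $L+Q$ consists of the functions $\langle a,\phi\rangle$ with $|\Pi a|\le1$. Put $\lambda:=\theta R^2/n$. For a probability measure $\mu$ on $X$, define
$$\Gamma:=\int\phi\phi^Td\mu,\qquad M:=\Gamma+\lambda\Pi .$$
The matrices $\Gamma$ form a compact convex set. Fix $\mu$ maximizing $\det M$. The maximum is positive, since $M$ is positive definite whenever the components of $\phi'$ are independent in $L_2(\mu)$. Differentiating $\ln\det M$ in the direction $\delta_x-\mu$ gives
$$\phi(x)^TM^{-1}\phi(x)\le\operatorname{tr}(M^{-1}\Gamma)=:\tau,\qquad x\in X. \tag{3.1}$$

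Let $S$ be the Schur complement of the first diagonal block of $\Gamma$. Then $S$ is positive semidefinite and $\operatorname{tr}S\le\int|\phi''|^2d\mu\le R^2$. The second diagonal block of $M^{-1}$ is $(S+\lambda I)^{-1}$. Therefore
$$\tau=\operatorname{tr}(I-\lambda M^{-1}\Pi)=\dim L+\operatorname{tr}\big(S(S+\lambda I)^{-1}\big)\le n+R^2/\lambda .$$
In particular, $\tau\le2n/\theta$ and $\lambda\tau\le(1+\theta)R^2$.

Choose a basis $e_i$ with $e_i^TMe_j=\delta_{ij}$ and $e_i^T\Gamma e_j=\gamma_i\delta_{ij}$, where $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. Then $\sum\gamma_i=\tau$. The functions $\psi_i:=\langle e_i,\phi\rangle$ are orthogonal in $L_2(\mu)$, with squared norms $\gamma_i$. By (3.1), $\sum_i\psi_i(x)^2\le\tau$ for all $x$.

Let $N$ be the number of indices with $\gamma_i>\theta$, so that $N\le\tau/\theta$. Put
$$\psi:=(\psi_i)_{i\le N},\qquad Pf:=\Big(\gamma_i^{-1}\int f\psi_i\,d\mu\Big)_{i\le N}.$$
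The bound for $P$ follows from Bessel's inequality.

Let $f=\langle a,\phi\rangle$ with $|\Pi a|\le1$, and write $a=\sum\alpha_ie_i$. Then $Pf=(\alpha_i)_{i\le N}$ and $\sum(1-\gamma_i)\alpha_i^2=\lambda|\Pi a|^2\le\lambda$. Hence
$$f-\langle Pf,\psi\rangle=\sum_{i>N}\alpha_i\psi_i,\qquad\sum_{i>N}\alpha_i^2\le\frac\lambda{1-\theta}.$$
These functions lie in an ellipsoid whose squared radius is at most $\lambda\tau/(1-\theta)\le(1+2\theta)^2R^2$. $\square$

**Lemma 3.3.** *Let $W$ be convex and satisfy (1.1). Let a finite set $F\subset W$ lie in a $(2n,R)$-cylinder, $R>0$. For $0<\theta\le1/2$ and every integer $k\ge0$, some $F'\subset F$ with $|F'|\ge e^{-3k}|F|$ lies in an $(n,R')$-cylinder, where*
$$R'=(1+2\theta)R+C(\theta)Dn^{1-r}(k+1)^{-1/2}.$$

*Proof.* Let $F\subset g+L+Q$, and apply Lemma 3.2 with $2n$ in place of $n$. The set $PW\subset\mathbb R^N$, $N\le4n/\theta^2$, is convex and is covered by $2^n$ balls of radius $\theta^{-1/2}Dn^{-r}$. Apply Lemma 3.1 to the image under $P$ of the uniform measure on $F$. We obtain $F'$ of the required size and an affine subspace $L'$ of dimension at most $n$ such that, for $f\in F'$,
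$$Pf=u+w,\qquad u\in L',\qquad|w|\le C(\theta)Dn^{1/2-r}(k+1)^{-1/2}.$$
Then
$$f\in g-\langle Pg,\psi\rangle+\langle u,\psi\rangle+\langle w,\psi\rangle+Q' .$$
The functions $\langle u,\psi\rangle$ lie in an affine subspace of dimension at most $n$. Since $|\psi|^2\le4n/\theta$, the functions $\langle w,\psi\rangle$ lie in an ellipsoid of radius at most $C(\theta)Dn^{1-r}(k+1)^{-1/2}$. Adding this ellipsoid to $Q'$ completes the proof. $\square$

**Theorem 3.1.** *Let $W$ be convex and satisfy (1.1) with $r>1$. For every finite $F\subset W$ and every integer $k\ge1$:*

*(a) $F$ lies in a $(k,Ck^{1-r})$-cylinder;*

*(b) at least $e^{-Ck}|F|$ elements of $F$ lie in one translate of an ellipsoid of radius at most $Ck^{1/2-r}$.*

*Here $C$ depends only on $D$ and $r$.*

*Proof.* Put $\beta:=(r-1)/2$, and fix $\theta\le1/2$ with $1+2\theta\le2^\beta$. If $2^Jk\ge|F|$, then $F$ lies in a $(2^Jk,R_J)$-cylinder with $R_J>0$ as small as we please. Apply Lemma 3.3 successively with $n=2^jk$, $j=J-1,\dots,0$, and with parameters $k_j$. A proportion at least $\exp(-3\sum k_j)$ of $F$ then lies in a $(k,R)$-cylinder, where
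$$R\le2^{\beta J}R_J+Ck^{1-r}\sum_{j=0}^{J-1}2^{-\beta j}(k_j+1)^{-1/2}.$$
The choice $k_j=0$ gives (a).

The choice $k_j=\lfloor2^{-\beta j}k\rfloor$ gives $\sum k_j\le Ck$ and $R\le Ck^{1/2-r}$. By (1.1), a proportion at least $2^{-k}$ of the resulting subset forms a set $F'$ of diameter at most $2Dk^{-r}$. Apply Lemma 3.2 with $\theta=1/2$ to the last cylinder, and fix $f_0\in F'$. For $f\in F'$,
$$f-f_0\in\langle P(f-f_0),\psi\rangle+2Q',\qquad|P(f-f_0)|\le Ck^{-r},\qquad|\psi|\le2\sqrt k .$$
Thus $F'-f_0$ lies in an ellipsoid of radius at most $Ck^{1/2-r}$, which proves (b). $\square$

*Proof of Theorem 1.2.* Let $k\ge2$. By (1.1), $W$ has a $Dk^{-2r}$-net $F$ with $|F|\le2^{k^2}$. Apply Theorem 3.1(b) repeatedly to the part of $F$ not yet covered. This splits $F$ into at most $\lceil k^2e^{Ck}\rceil$ sets $F_i$. After doubling the ellipsoids, we have $F_i\subset f_i+Q_i$ with $f_i\in F_i$ and $Q_i$ of radius at most $Ck^{1/2-r}$.

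It remains to reduce the dimensions. Put $N:=\lceil k^{2r/(r-1)}\rceil$. By Theorem 3.1(a), $F-F\subset L+Q$, where $\dim L\le N$ and $Q$ has radius at most $Ck^{-2r}$. For $f\in F_i$ write $f-f_i=u+q$ with $u\in L$ and $q\in Q$. Then $u\in L\cap(Q_i+Q)$, and this set lies in an ellipsoid of dimension at most $N$ and radius at most $Ck^{1/2-r}$.

Lemma 2.2 now applies with $\delta=Ck^{-2r}$ and $R=Ck^{1/2-r}$. It gives $b(W,Ck^{-2r})\le Ck$. Taking $k$ of order $\eta^{-1/(2r)}$ completes the proof. $\square$

Lemma 3.1 is also useful for $r<1$ if the marginal is known. Define $b_\mu(W,\eta)$ in the same way as $b(W,\eta)$, using only measures with $\rho_X=\mu$.

**Proposition 3.1.** *Let $W$ be convex and satisfy (1.1) with $1/2<r<1$. For every Borel probability measure $\mu$ on $X$ and $0<\eta\le1$,*
$$b_\mu(W,\eta)\le C(D,r)\,\eta^{1-\frac3{2r}}.$$

*Proof.* We work in $L_2(\mu)$ and measure an ellipsoid by its mean radius $(\int|\phi|^2d\mu)^{1/2}$. With these conventions, the rule for sums of ellipsoids and Lemma 2.2 for $b_\mu$ hold with the same proofs. A Euclidean ball of radius $a$ and dimension $n$ has mean radius $a\sqrt n$.

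Let $t$ be the least integer with $2^t\ge\eta^{-3/(2r)}$. Put
$$k:=\lceil\eta2^t\rceil,\qquad\beta:=\min(1-r,\ r-1/2),\qquad k_j:=\lfloor2^{-\beta|j-t|}k\rfloor .$$
A finite set $F\subset W$ lies in an affine subspace $L_J$ of dimension at most $2^J$, with $J\ge t$. For $j=J-1,\dots,0$, apply Lemma 3.1 to the orthogonal projection of $W$ onto $L_{j+1}$, with $n=2^j$ and parameter $k_j$. As $\pi$, take the image of the uniform measure on the part of $F$ retained so far.

We obtain affine subspaces $L_J\supset\dots\supset L_0$ with $\dim L_j\le2^j$. For a proportion at least $e^{-Ck}$ of the elements $f\in F$, the projections $f_j$ of $f$ onto $L_j$ satisfy
$$\|f_{j+1}-f_j\|_2\le C\,2^{j(1/2-r)+\beta|j-t|/2}k^{-1/2},\qquad0\le j<J.$$
Summing over $j\ge t$ gives $\|f-f_t\|_2\le C2^{t(1/2-r)}k^{-1/2}\le C\eta$. Summing over $j<t$ shows that $f_t-f_0$ lies in an ellipsoid of dimension at most $2^{t+1}$ and mean radius at most
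$$C2^{t(1-r)}k^{-1/2}\le C\sqrt{\eta k}.$$
The points $f_0$ lie in a segment of length at most $2$, which has an $\eta$-net of at most $C/\eta$ points.

Apply this repeatedly to exhaust an $\eta$-net of $W$, as in the preceding proof. Lemma 2.2 gives $b_\mu(W,C\eta)\le C(k+\ln(2/\eta))\le Ck$, as required. $\square$

The exponent $3/(2r)-1$ tends to $1/2$ as $r\to1$. The next section shows that no such estimate holds when the marginal is unknown.

## 4. Estimating $b(W,\eta)$ from below

We write $\mathcal N(\Omega,\epsilon)$ for the covering number of $\Omega$ in the uniform norm. To a nonzero vector $a\in\{0,\pm1\}^N$ we associate the measure under which $x$ is uniform on the support of $a$ and $y=a(x)$. Denote the corresponding error by $\mathcal E_a$. Note that $\mathcal E_a(0)=1$.

**Lemma 4.1.** *For every sufficiently large $n$ and $N=2^n$ there are nonzero vectors $a_1,\dots,a_{4^n}\in\{0,\pm1\}^N$ such that:*

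*(a) the set $\Omega:=\operatorname{conv}\{\pm a_i\}$ satisfies $\ln\mathcal N(\Omega,\epsilon)\le Cn/\epsilon$ for all $\epsilon>0$;*

*(b) for every $h\in[-1,1]^N$, the proportion of indices $i$ with $\mathcal E_{a_i}(h)\le1-1/n$ is at most $6e^{-n/16}$.*

*Proof.* Choose all entries $a_i(x)$, $1\le x\le N$, independently. Each takes the values $1$ and $-1$ with probability $p_x/2$ each, and is $0$ otherwise, where
$$p_x:=\min(1,n/x).$$
Let $S_i$ be the support of $a_i$. For large $n$ we have $\sum p_x\ge n\ln(N/n)\ge n^2/2$. By Chernoff's inequality, all the $S_i$ have at least $n^2/4$ elements with probability at least $1-4^ne^{-n^2/16}$. We show that (a) and (b) also hold with probability tending to one.

We begin with (b). Fix $h$ and condition on $S_i$, assuming $|S_i|\ge n^2/4$. If $\mathcal E_{a_i}(h)\le1-1/(2n)$, then $h$ is not identically zero on $S_i$ and, as in (2.2),
$$\sum_{x\in S_i}h(x)a_i(x)\ge\Big(\frac{|S_i|}{2n}\sum_{x\in S_i}h(x)^2\Big)^{1/2}.$$
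By Hoeffding's inequality, this has probability at most $e^{-n/16}$.

The number of $i$ with $|S_i|\ge n^2/4$ and $\mathcal E_{a_i}(h)\le1-1/(2n)$ is thus a sum of independent indicators with mean at most $q:=4^ne^{-n/16}$. Note that $q\ge3^n$. This sum exceeds $6q$ with probability at most $2^{-6q}$. We may therefore take a union bound over the $(16n+1)^{2^n}$ vectors in $[-1,1]^N$ whose coordinates are multiples of $1/(8n)$. Rounding an arbitrary $h$ to this grid changes each error by at most $1/(2n)$. This proves (b).

We turn to (a). For an integer $s\ge1$ with $\ell:=sn<N$, define the weights
$$w_x:=1+\ln(x/\ell)\in[1,n],\qquad\ell<x\le N,$$
and put $w(T):=\sum_{x\in T}w_x$. A *test vector* is a vector $\xi=\sum_{x\in T}\pm w_xe_x$, where the $e_x$ are the coordinate vectors, $T\subset(\ell,N]$ and $w(T)\le2\ell$. The number of test vectors is at most
$$e^{4\ell}\prod_{x>\ell}\big(1+2e^{-2w_x}\big)\le e^{4\ell}\exp\Big(2e^{-2}\sum_{x>\ell}\ell^2/x^2\Big)\le e^{5\ell}.$$
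For each of them,
$$\ln\mathbf E\,e^{\langle a_i,\xi\rangle}\le\sum_{x\in T}p_xe^{w_x}=e|T|/s\le2e\ell/s .$$
There are at most $(2\cdot4^n+1)^s\le e^{2\ell}$ signed sums $\sum_{i\in I}\pm a_i$ with $|I|\le s$. By Markov's inequality,
$$\Big\langle\sum_{i\in I}\pm a_i,\ \xi\Big\rangle\le14\ell \tag{4.1}$$
holds for all these sums and all test vectors, except with probability at most $e^{(7+2e-14)\ell}\le e^{-sn}$. Summing over $s$, we may assume that (4.1) holds for all $s$ simultaneously.

Let $u=\sum\lambda_ia_i\in\Omega$, with $\sum|\lambda_i|\le1$. Write $u=u'+u''$, where $u'$ contains the terms with $|\lambda_i|>1/s$. There are at most $s$ such terms. The coefficient vector of $su''$ has uniform norm at most $1$ and $\ell_1$-norm at most $s$. It is therefore a convex combination of $\{0,\pm1\}$-vectors with at most $s$ nonzero entries. By (4.1), $\langle u'',\xi\rangle\le14\ell/s$ for every test vector.

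We claim that the set $T_u:=\{x>\ell:\ |u''(x)|>14/s\}$ satisfies $w(T_u)<\ell$. Otherwise, since $w_x\le\ell$, it has a subset $T$ with $\ell\le w(T)\le2\ell$. The test vector on $T$ with the signs of $u''$ would give $\langle u'',\xi\rangle>14\ell/s$, a contradiction.

Consequently $u$ is within $14/s$ of the span of the $a_i$ occurring in $u'$ and the $e_x$ with $x\in[1,\ell]\cup T_u$. We have proved that
$$\Omega\text{ lies within }14/s\text{ of a union of at most }e^{7sn}\text{ subspaces of dimension at most }3sn. \tag{4.2}$$
This also holds, trivially, when $sn\ge N$.

Statement (4.2) bounds the nonlinear Kolmogorov widths of $\Omega$, and we pass to entropy as in [T]. Let $\epsilon<1$ and $s:=\lceil56/\epsilon\rceil$. Consider an $\epsilon$-separated subset of $\Omega$ in a ball of radius $2\epsilon$. Its approximants from (4.2) are $\epsilon/2$-separated and have diameter at most $5\epsilon$. By comparison of volumes, each subspace contains at most $21^{3sn}$ of them. Hence
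$$\mathcal N(\Omega,\epsilon)\le e^{Cn/\epsilon}\mathcal N(\Omega,2\epsilon).$$
Since $\mathcal N(\Omega,\epsilon)=1$ for $\epsilon\ge1$, iteration gives (a). $\square$

*Proof of Theorem 1.3.* First let $r\le1$. Take $X:=\{0\}\cup\{1/i:i\ge1\}$ and $n_j:=2^j$, $j\ge j_0$, where $j_0$ is large. Choose disjoint sets $X_j\subset X\setminus\{0\}$ with $|X_j|=2^{n_j}$. Regard the set $\Omega_j$ given by Lemma 4.1 for $n=n_j$ as a set of functions supported on $X_j$. Define
$$W:=\Big\{\sum_{j\ge j_0}\lambda_jn_j^{-r}u_j:\ u_j\in\Omega_j,\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$
This is a compact, convex, centrally symmetric subset of $U$.

We check (1.1). To approximate $W$ within a small $\epsilon$, we may discard all blocks except the $J\le C\ln(2/\epsilon)$ blocks with $n_j<\epsilon^{-1/r}$. Round their coefficients $\lambda_j$ up to multiples $\lambda_j'$ of $1/J$. Then $\sum\lambda_j'\le2$, there are at most $8^J$ possible vectors $(\lambda_j')$, and $\lambda_j\Omega_j\subset\lambda_j'\Omega_j$. The blocks have disjoint supports. By Lemma 4.1(a), for a fixed vector $(\lambda_j')$,
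$$\ln\mathcal N\Big(\sum_j\lambda_j'n_j^{-r}\Omega_j,\ \epsilon\Big)\le\frac C\epsilon\sum_j\lambda_j'n_j^{1-r}\le C\epsilon^{-1/r}.$$
Here we used $r\le1$. Moving the centers into $W$ at most doubles the radius, so (1.1) follows.

Fix $j$ with $\alpha:=n_j^{-r}\le1/2$, and put $\eta:=\alpha/2$. For each vector $a_i$ of the $j$th block, $\alpha a_i\in W$ and
$$\mathcal E_{a_i}(\alpha a_i)+\eta=(1-\alpha)^2+\alpha/2\le1-\alpha\le1-1/n_j .$$
By Lemma 4.1(b), an $\eta$-admissible set has at least $e^{n_j/16}/6$ elements. Thus $b(W,\eta)\ge c\eta^{-1/r}$ for these $\eta$, and by monotonicity for all small $\eta$.

Now let $r>0$ be arbitrary. Let $v_1,v_2,\dots$ be distinct Walsh functions on the Cantor set. They are continuous, take the values $\pm1$, and are orthonormal in $L_2(\mu)$, where $\mu$ is the uniform measure. The compact class
$$W:=\{0\}\cup\{n^{-r}v_i:\ n\ge1,\ 2^{n-1}\le i<2^n\}$$
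satisfies (1.1) with $D=1$. Let $\alpha:=n^{-r}\le1/2$ and $\eta:=\alpha/2$. For $2^{n-1}\le i<2^n$, take $\rho_X=\mu$ and $y=v_i(x)$. An $\eta$-admissible set $H$ must contain an $h$ with $\mathcal E(h)\le1-\alpha$, and hence with $\langle h,v_i\rangle\ge\alpha/2$. By Bessel's inequality, a function with $|h|\le1$ can do this for at most $4/\alpha^2$ indices. Therefore $|H|\ge2^{n-3}n^{-2r}$, which gives the required estimate. $\square$

## 5. Estimating $\mathcal E(f_z)-\mathcal E(f_W)$

We use Audibert's result on the empirical star estimator.

**Theorem 5.1 [A].** *Let $H$ be a finite set of functions with values in $[-1,1]$. There is an estimator $g_z$, each value of which is a convex combination of two elements of $H$, such that for every $\rho$ and $\delta\in(0,1)$,*
$$\operatorname{Prob}_{z\in Z^m}\Big\{\mathcal E(g_z)\le\min_{h\in H}\mathcal E(h)+\frac{C_0\ln(|H|/\delta)}m\Big\}\ge1-\delta,$$
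*where $C_0$ is an absolute constant.*

*Proof of Theorem 1.5.* Put $\eta:=m^{-2r/(1+2r)}$, so that $\eta^{-1/(2r)}=m\eta=m^{1/(1+2r)}$. By Theorem 1.2 or Theorem 1.4, there is an $\eta$-admissible set $H$ of functions bounded by $1$ with $\ln|H|\le Cm\eta$.

Let $f_z$ be obtained from the estimator $g_z$ of Theorem 5.1 by rounding the coefficient of the convex combination to a multiple of $1/m$. Then $f_z$ takes at most $(m+1)|H|^2\le\exp(Cm\eta)$ values, and $\mathcal E(f_z)\le\mathcal E(g_z)+8/m$. Take $\delta:=\exp(-Am\eta/(2C_0))$. With probability at least $1-\delta$,
$$\mathcal E(f_z)-\mathcal E(f_W)\le C\eta+A\eta/2\le A\eta,$$
provided $A\ge A_0$. This is (1.3).

Conversely, suppose that an estimator with finite range has accuracy $A\eta$ with positive probability for every $\rho$. Then its range is $A\eta$-admissible. For the class of Theorem 1.3 and large $m$, the logarithm of the size of the range is therefore at least
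$$c(A\eta)^{-1/r}=c(A,r)\,m^{2/(1+2r)}.\qquad\square$$
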